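\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Atd}{\mathcal{A}_{td}}
\newcommand{\ttd}{\tau_{td}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\child}{\mathit{child}}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\win}{\mathit{win}}
\newcommand{\body}{\mathit{body}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\avoid}{\mathit{avoid}}
\newcommand{\Model}{\mathit{Model}}
\newcommand{\la}{\leftarrow}

\begin{document}

\title{From MSO to Monadic Datalog over Tree Decompositions\\
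of Bounded Width: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlob, Pichler and Wei showed that every unary query definable in Monadic
Second Order logic (MSO) over structures of bounded treewidth is also definable
by a quasi-guarded monadic datalog program which reads the structure together
with a normalized tree decomposition. Their proof computes with MSO types and
rests on Ehrenfeucht--Fra\"{\i}ss\'e games. The usual alternative passes through
a tree encoding and the theory of tree automata.

We give a short, self-contained proof with no types, games, tree encoding or
determinization step. It has a single construction: a program with four rule
schemes which solves constraints that are local to the tree decomposition. The
rules of this program are again local constraints, and so the same construction
also takes care of negation. We allow negated extensional atoms, including bag
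atoms, and we exclude nodes whose only child carries the same bag tuple. We show
that the theorem is false if such nodes are admitted, or if only the relations
of the structure may be negated.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Many hard problems can be solved in linear time on structures of bounded
treewidth. Courcelle's Theorem \cite{Cou90} gives a common reason: it is enough
that the problem be expressible in Monadic Second Order logic (MSO). Gottlob,
Pichler and Wei \cite{GPW} turned this complexity result into a result on
expressive power. By their main theorem \cite[Theorem~4.5]{GPW}, every unary MSO
query over structures of treewidth $w$ is defined by a quasi-guarded monadic
datalog program whose input is the structure plus a normalized tree
decomposition. The corresponding result for trees is due to Gottlob and Koch
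\cite{GK04}.

We know of two routes to this theorem. The proof in \cite{GPW} uses MSO types as
predicate names. It needs three composition lemmas, proved by
Ehrenfeucht--Fra\"{\i}ss\'e games, and it generates the types of subtrees and of
their envelopes from witness structures, with separate cases for each kind of
node. This leads to ten rule schemes. The second route first rewrites the query
as an MSO query over a labelled tree \cite{ALS91,FFG02}. It then builds a tree
automaton by products, projections and determinizations \cite{TW68,Don70}.
Finally, it simulates the automaton in datalog, with further rules that compute
the tree labels from the input. For the passage from automata to datalog see
\cite{GK04,FGK03,FK09}, and see also \cite{Kal11} for bounded treewidth. Other
proofs of Courcelle's Theorem use model checking games \cite{KLR11}, reductions
to SAT \cite{BH25}, or recursively defined signatures \cite{LPSXZ26}. They
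provide algorithms rather than monadic datalog definitions.

In this work we show that the last and easiest step of the second route, the
simulation, is enough for the whole theorem. Call a condition on sets $\bar U$
\emph{local} if it can be checked by looking at each node of the decomposition
together with its children and their bags. The proof consists of three
observations.
\begin{itemize}
\item \emph{Datalog solves local conditions.} For a local condition $\Gamma$,
one pass up and one pass down the tree find all elements that belong to a given
set variable in some solution of $\Gamma$. This is the only construction in the
proof.
\item \emph{The same program handles negation.} Formulae $\exists\bar U\,\Gamma$
with local $\Gamma$ are plainly closed under conjunction and existential
quantification. A program fails to derive a fact iff some model of its rules
omits that fact, and being a model of our program is itself a local condition.
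Hence these formulae are also closed under negation, and they express all of MSO.
\item \emph{The free variable needs no marking.} The answer to $\varphi(x)$ is
the union of all sets $Y$ such that $\forall y\,(y\in Y\to\varphi(y))$. A union
of this kind is just what the program computes.
\end{itemize}

The ingredients are known. The two passes are those of Yannakakis' algorithm for
acyclic queries \cite{Yan81}; they are applied to runs of automata in
\cite{FFG02,FGK03,FK09}. Of these works, the one by Foustoucos and Kalantzi
\cite{FK09}, which reduces MSO evaluation on trees to acyclic queries and to
monadic datalog, is closest to ours, but it starts from the correspondence
between MSO and automata. Describing a monadic program by quantifying over its
models is folklore \cite[Proposition~3.3]{GK04}, and is used in \cite{FGS14} to
translate datalog into automata. Our induction on formulae has the shape of the
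classical one for automata (see \cite{Tho97}), and eliminating quantifiers along
a tree decomposition is familiar from quantified Boolean formulae
\cite{Che04,BH25}. What we have not found in the literature is the step that
feeds the program back into the induction, so that one lemma yields both
complementation and the final program.

Our statement makes two conventions explicit. First, extensional atoms may be
negated. The rules in \cite{GPW} negate the relations of the structure, and we
also negate the bag relation. Second, a permutation node of a normalized tree
decomposition must not apply the identity permutation. Neither convention gives
anything away, since the theorem is false if either one is dropped
(Proposition~\ref{prop:conventions}).

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:local} presents
the program for local conditions, and Section~\ref{sec:main} derives the
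theorem. The two conventions are justified in Section~\ref{sec:conventions}, and
we conclude in Section~\ref{sec:conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

\subsection{Finite Structures and Treewidth}
\label{sec:treewidth}

Fix a finite relational signature $\tau$ and an integer $w\ge 1$. A \emph{tree
decomposition} of a finite $\tau$-structure $\A$ with domain $A$ is a finite
rooted tree $T$ with a \emph{bag} of elements of $A$ at each node, such that
\begin{enumerate}
\item[(T1)] each element occurs in some bag,
\item[(T2)] for each tuple of a relation of $\A$, some bag contains all its
entries, and
\item[(T3)] the nodes whose bags contain a given element form a connected part
of $T$.
\end{enumerate}
The structure has \emph{treewidth} at most $w$ if it has such a decomposition
with at most $w+1$ elements per bag. We write $T_s$ for the subtree rooted at a
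node $s$.

In a \emph{normalized} decomposition of width $w$ \cite[Definition~2.3]{GPW},
the bags are $(w+1)$-tuples of distinct elements. An internal node either has
two children, which both repeat its bag, or it has one child, whose bag arises
by a permutation or by replacing the first entry with another element. We call a
node \emph{idle} if it has exactly one child and this child carries the same
tuple. Contracting the edge below an idle node leaves the decomposition
normalized. Of the normal form we need only the following.

\begin{definition}
A tree decomposition is \emph{admissible} if each bag is a $(w+1)$-tuple
(repetitions are allowed), each node has at most two children, and an internal
node has exactly one child iff its bag differs, as a tuple, from the bag of its
first child.
\end{definition}

Every normalized decomposition of width $w$ without idle nodes is admissible. As
in \cite{GPW}, a structure and its decomposition are presented as one structure
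$\Atd$, whose domain is the disjoint union of $A$ and $T$, over the signature
\[
\ttd=\tau\cup\{\rt,\leaf,\child_1,\child_2,\bag\}.
\]
The relations from $\tau$ are those of $\A$, and $\rt$ and $\leaf$ mark the root
and the leaves. The fact $\child_j(t,s)$ says that $t$ is the $j$-th child of
$s$, an only child counting as the first. The fact $\bag(s,a_0,\dots,a_w)$ says
that $(a_0,\dots,a_w)$ is the bag of $s$. By an \emph{input} we mean a structure
$\Atd$ whose decomposition is admissible.

\subsection{Monadic Second Order Logic}
\label{sec:mso}

MSO adds quantification over sets of elements to first-order logic. A
\emph{unary query} is a formula $\varphi(x)$ whose only free variable is the
individual variable $x$.

We use the standard elimination of individual variables. Every MSO formula over
$\tau$ without free individual variables is equivalent to one built with
$\wedge$, $\neg$ and $\exists X$ from the atoms
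\[
X\subseteq X' \qquad\text{and}\qquad \avoid_R(X_1,\dots,X_r)\quad(R\in\tau),
\]
where the second atom says that no tuple of $R$ lies in
$X_1\times\dots\times X_r$. Indeed, a set is empty iff it is included in every
set, and it is a singleton iff it is nonempty and is included in each of its
nonempty subsets. So we may replace individual variables by set variables
restricted to singletons. Equality and membership then become inclusions, and an
$R$-atom becomes a negated $\avoid_R$-atom.

\subsection{Datalog}
\label{sec:datalog}

A \emph{program} is a finite set of rules $H\la L_1,\dots,L_n$ without constants
or function symbols. Its predicates are divided into \emph{extensional} ones,
whose values are given, and \emph{intensional} ones. The head $H$ is an
intensional atom, and each $L_i$ is an atom or a negated extensional atom. The
program is \emph{monadic} if its intensional predicates are unary. It is
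\emph{quasi-guarded} \cite[Definition~4.3]{GPW} if each rule has an extensional
body atom that determines all its variables: on any input, two instantiations
which satisfy the extensional literals of the rule and agree on this atom are
equal.

Given the extensional relations, a \emph{model} of a program is an
interpretation of the intensional predicates that satisfies all rules, read as
universally quantified implications. We need just one fact about datalog (see
e.g.\ \cite{AHV95}): the derivable facts form the \emph{least model}, that is, a
model contained in every model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Formulae}
\label{sec:local}

In this section we define local conditions and show how datalog solves them. Set
variables are treated as unary predicates and range over subsets of $A\cup T$.

For $j=0,1,2$, fix a variable $v_j$ and a tuple of variables
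$\bar x_j=(x_{j0},\dots,x_{jw})$. Consider the following conjunctions of
literals:
\begin{align*}
\win_0 &:= \bag(v_0,\bar x_0),\ \leaf(v_0),\\
\win_1 &:= \bag(v_0,\bar x_0),\ \child_1(v_1,v_0),\ \bag(v_1,\bar x_1),\
           \neg\bag(v_1,\bar x_0),\\
\win_2 &:= \bag(v_0,\bar x_0),\ \child_1(v_1,v_0),\ \bag(v_1,\bar x_1),\
           \child_2(v_2,v_0),\ \bag(v_2,\bar x_2).
\end{align*}
By admissibility, an assignment satisfies $\win_k$ iff $v_0$ is a node $s$ with
exactly $k$ children, $v_1,\dots,v_k$ are these children in order, and
$\bar x_0,\dots,\bar x_k$ are the respective bags. We call this assignment the
\emph{window} of $s$.

No equality predicate is needed inside a window. We write $x_{ji}\ne z$ for the
literal obtained from $\neg\bag(v_j,\bar x_j)$ by putting $z$ in place of
$x_{ji}$. It has the intended meaning because each node has only one bag.

\begin{definition}
\label{def:local}
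A \emph{$k$-test} is a Boolean combination of truth constants and of atoms,
formed with predicates from $\ttd$ or set variables, whose arguments are
variables of $\win_k$. A \emph{local formula} has the form
\[
\Gamma=\bigwedge_{k=0}^{2}\ \forall v_0\bar x_0\dots v_k\bar x_k\,
(\win_k\to\gamma_k),
\]
where $\gamma_k$ is a $k$-test. A \emph{local program} is a finite set of rules
\[
H\la\win_k,\ \gamma,\ B_1,\dots,B_n,
\]
where $k\in\{0,1,2\}$, $\gamma$ is a $k$-test without intensional predicates,
and $H,B_1,\dots,B_n$ are unary intensional atoms whose arguments are variables
of $\win_k$.
\end{definition}

Local formulae are closed under conjunction, by conjoining their tests. A local
program $\PP$ can be read in two ways.
\begin{enumerate}
\item[(P1)] \emph{$\PP$ abbreviates a quasi-guarded monadic program.} Put each
test into disjunctive normal form and write one rule per disjunct. The
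quasi-guard is $\bag(v_0,\bar x_0)$, since a node determines its window.
\item[(P2)] \emph{Being a model of $\PP$ is expressed by a local formula
$\Model_\PP$.} Regard the intensional predicates as set variables, and let
$\gamma_k$ be the conjunction of the implications
$\gamma\wedge B_1\wedge\dots\wedge B_n\to H$ over all rules with $\win_k$.
\end{enumerate}

\begin{example}
\label{ex:col}
Let $\tau=\{e\}$ be the signature of graphs. Let each $\gamma_k$ say that every
$x_{0i}$ lies in exactly one of the sets $R,G,B$, and that $x_{0i}$ and
$x_{0i'}$ lie in different ones whenever $e(x_{0i},x_{0i'})$ holds. By (T1) and
(T2), the resulting local formula says that $R,G,B$ induce a 3-coloring of the
graph.
\end{example}

In the next lemma, the set variables of a local formula are split into
parameters $\bar X$ and unknowns $\bar U$. Given an input and values of
$\bar X$, a \emph{solution} is a choice of values for $\bar U$ that makes the
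formula true.

\begin{lemma}
\label{lem:solve}
Let $\Gamma(\bar X,\bar U)$ be a local formula and let $Y$ be one of the
unknowns $\bar U$. One can construct a local program, with extensional
predicates $\ttd\cup\bar X$ and an intensional predicate $\ans$, such that for
every input, all values of $\bar X$, and every $d\in A\cup T$,
\[
\ans(d)\text{ is derivable}\quad\text{iff}\quad
d\in Y\text{ in some solution of }\Gamma.
\]
\end{lemma}

\begin{proof}
Let $I=\{*,0,\dots,w\}$. For a node $s$ with bag $(a_0,\dots,a_w)$, put $s[*]=s$
and $s[i]=a_i$. Accordingly, let $x_{j*}$ be another name for the variable
$v_j$.

\medskip\noindent
1.\ \emph{Solutions as runs.}
A \emph{state} is a map $q$ that assigns a set of unknowns to each $i\in I$.
There are finitely many states. For states $\bar q=(q_0,\dots,q_k)$, let
$\gamma_k[\bar q]$ be the conjunction of
\begin{enumerate}
\item[(a)] the test $\gamma_k$ of $\Gamma$, in which each atom $U(x_{ji})$ with
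$U$ an unknown and $i\in I$ is replaced by the truth value of ``$U\in q_j(i)$'',
and
\item[(b)] the literals $x_{ji}\ne x_{j'i'}$ for all $j,j'\in\{0,\dots,k\}$ and
$i,i'\in\{0,\dots,w\}$ with $q_j(i)\ne q_{j'}(i')$.
\end{enumerate}
This is a $k$-test in which no unknown occurs. A \emph{run} on $T_s$ is a map
$\rho$ from the nodes of $T_s$ to states such that the window of each node $t$
of $T_s$, with children $t_1,\dots,t_k$, satisfies
$\gamma_k[\rho(t),\rho(t_1),\dots,\rho(t_k)]$.

The solutions of $\Gamma$ correspond to the runs on $T$ via
\begin{equation}
s[i]\in U\iff U\in\rho(s)(i)
\qquad(s\in T,\ i\in I,\ U\text{ an unknown}).
\tag{$\dagger$}
\end{equation}
Indeed, for a solution, the map $\rho$ defined by $(\dagger)$ satisfies (a) and
(b) in every window. Conversely, let $\rho$ be a run on $T$. By (b), two
occurrences of an element in the same bag or in adjacent bags receive the same
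set of unknowns. By (T3), all its occurrences do, and by (T1) it has at least
one. A node $s$ occurs only as $s[*]$. Hence $(\dagger)$ defines values for
$\bar U$, and by (a) they satisfy $\Gamma$.

\medskip\noindent
2.\ \emph{The program.}
Besides $\ans$, we use intensional predicates $\up_q$ and $\down_q$ for each
state $q$. For each $k\in\{0,1,2\}$ and each tuple of states
$\bar q=(q_0,\dots,q_k)$, put
\[
\body(\bar q):=\win_k,\ \gamma_k[\bar q],\ \up_{q_1}(v_1),\dots,\up_{q_k}(v_k)
\]
and include the following rules, which are all local:
\begin{align}
\up_{q_0}(v_0)   &\la \body(\bar q). \label{r:up}\\
\down_{q_0}(v_0) &\la \body(\bar q),\ \rt(v_0). \label{r:root}\\
\down_{q_j}(v_j) &\la \body(\bar q),\ \down_{q_0}(v_0).
   &&(1\le j\le k) \label{r:down}\\
\ans(x_{0i})     &\la \win_k,\ \down_{q_0}(v_0).
   &&(i\in I,\ Y\in q_0(i)) \label{r:ans}
\end{align}

\noindent
3.\ \emph{Correctness.}
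We claim that for every node $s$ and every state $q$,
\begin{enumerate}
\item[(i)] $\up_q(s)$ is derivable iff some run on $T_s$ has state $q$ at $s$,
and
\item[(ii)] $\down_q(s)$ is derivable iff some run on $T$ has state $q$ at $s$.
\end{enumerate}
A run on $T_s$ consists of a state at $s$ and of runs on the subtrees of the
children, subject only to the test at $s$. This is what rule~\eqref{r:up} says,
so (i) follows by induction from the leaves.

We prove (ii) by induction from the root. At the root it follows from (i) and
rule~\eqref{r:root}. Now let $s=t_j$, where $t_1,\dots,t_k$ are the children of
a node $t$. If a run $\rho$ on $T$ has state $q$ at $s$, then by (i) and the
induction hypothesis, rule~\eqref{r:down} for
$\bar q=(\rho(t),\rho(t_1),\dots,\rho(t_k))$ derives $\down_q(s)$.

Conversely, suppose that $\down_q(s)$ is derived. This happens by
rule~\eqref{r:down} in the window of $t$, for some $\bar q$ with $q_j=q$. By the
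induction hypothesis, some run on $T$ has state $q_0$ at $t$. For
$\ell=1,\dots,k$, overwrite it on $T_{t_\ell}$ by a run with state $q_\ell$ at
$t_\ell$, which exists by (i). The test at $t$ holds because it is part of
$\body(\bar q)$. The tests below $t$ hold because we inserted runs, and no other
test sees a change. So we obtain a run on $T$ with state $q$ at $s$.

By (ii) and rule~\eqref{r:ans}, $\ans(d)$ is derivable iff $d=s[i]$ and
$Y\in\rho(s)(i)$ for some $s\in T$, some $i\in I$, and some run $\rho$ on $T$. By
(T1) and $(\dagger)$, this holds iff $d\in Y$ in some solution.
\end{proof}

\noindent
\emph{Discussion.}
For the formula of Example~\ref{ex:col}, the fact $\up_q(s)$ says that $q$
describes a coloring of the bag of $s$ which extends to a 3-coloring of all
vertices occurring in $T_s$. This is also the meaning of the predicate
$\mathit{solve}$ in the hand-written 3-Colorability program of
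\cite[Section~5.1]{GPW}. Thus Lemma~\ref{lem:solve} is no more than the usual
dynamic program for coloring, stated for an arbitrary local condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From MSO to Monadic Datalog}
\label{sec:main}

We now use Lemma~\ref{lem:solve} in two ways. Together with (P2) it eliminates
negation, and together with (P1) it produces the final program. For a tuple
$\bar X$ of subsets of $A\cup T$, we write $\bar X\cap A$ for the tuple of their
intersections with $A$.

\begin{lemma}
\label{lem:normal}
For every MSO formula $\psi(\bar X)$ over $\tau$ without free individual
variables, one can construct a local formula $\Gamma(\bar X,\bar U)$ such that
for every input and all values of $\bar X$,
\[
\A\models\psi(\bar X\cap A)\quad\text{iff}\quad
\Atd\models\exists\bar U\,\Gamma(\bar X,\bar U).
\]
\end{lemma}

\begin{proof}
We proceed by induction on $\psi$, written as in Section~\ref{sec:mso}.

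\smallskip\noindent
(1) \emph{Atoms.} No unknowns are needed. For $X\subseteq X'$ and for
$\avoid_R(X_1,\dots,X_r)$, respectively, let all three tests be
\[
\bigwedge_{i=0}^{w}\bigl(X(x_{0i})\to X'(x_{0i})\bigr)
\qquad\text{and}\qquad
\bigwedge_{i_1,\dots,i_r=0}^{w}\neg\Bigl(R(x_{0i_1},\dots,x_{0i_r})\wedge
\bigwedge_{\ell=1}^{r}X_\ell(x_{0i_\ell})\Bigr).
\]
The first is correct by (T1) and the second by (T2).

\smallskip\noindent
(2) \emph{Conjunction.} Rename the unknowns of the two local formulae apart and
take their conjunction.

\smallskip\noindent
(3) \emph{Existential quantification.} Move the quantified variable from the
parameters to the unknowns. This is correct because $X\cap A$ ranges over all
subsets of $A$.

\smallskip\noindent
(4) \emph{Negation.} Let $\Gamma$ be the local formula for $\psi$. Add an
unknown $Y$ that does not occur in $\Gamma$, and let $\PP$ be the program of
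Lemma~\ref{lem:solve}, with intensional predicates $\bar V$. Since $Y$ is
unconstrained, the value of $\ans$ in the least model of $\PP$ is $A\cup T$ if
$\psi$ holds, and is empty otherwise. Therefore
\begin{align*}
\neg\psi\text{ holds}
&\iff\text{$\ans$ contains no node in the least model of $\PP$}\\
&\iff\text{$\ans$ contains no node in some model of $\PP$}\\
&\iff\exists\bar V\,(\Model_\PP\wedge\Delta),
\end{align*}
where $\Delta$ is the local formula whose three tests are $\neg\ans(v_0)$. By
(P2), the formula $\Model_\PP\wedge\Delta$ is local. Its parameters are $\bar X$
and its unknowns are $\bar V$.
\end{proof}

\begin{theorem}[Gottlob, Pichler and Wei]
\label{thm:main}
Let $\tau$ and $w\ge1$ be fixed. From a unary MSO query $\varphi(x)$ over $\tau$
one can construct a quasi-guarded monadic datalog program over $\ttd$, with
negation on extensional atoms only, that defines it. That is, the program has a
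predicate $Q$ whose value in the least model over $\Atd$ is
\[
\{a\in A\mid\A\models\varphi(a)\}
\]
for every finite $\tau$-structure $\A$ and every admissible tree decomposition
of $\A$. In particular, this holds for every normalized decomposition of width
$w$ without idle nodes.
\end{theorem}

\begin{proof}
Let $\Gamma(Y,\bar U)$ be the local formula that Lemma~\ref{lem:normal} gives
for $\forall y\,(y\in Y\to\varphi(y))$. Apply Lemma~\ref{lem:solve} to $\Gamma$,
with no parameters and with $Y,\bar U$ as unknowns. For $a\in A$, the fact
$\ans(a)$ is derivable iff $a$ lies in some set $Y$ such that all elements of
$Y\cap A$ satisfy $\varphi$, that is, iff $\A\models\varphi(a)$. To discard the
tree nodes, add the rules
\[
Q(x_{0i})\la\bag(v_0,\bar x_0),\ \ans(x_{0i})\qquad(0\le i\le w).
\]
These rules are guarded by their $\bag$ atom, and by (P1) the others form a
quasi-guarded monadic program.
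\end{proof}

\noindent
\emph{Discussion.}
The construction is purely syntactic. It never evaluates an MSO formula on a
structure or tests two structures for equivalence. Courcelle's Theorem for unary
queries follows as in \cite[Corollary~4.6]{GPW}, since a tree decomposition of
fixed width can be found in linear time \cite{Bod96} and a fixed quasi-guarded
program can be evaluated in linear time \cite[Theorem~4.4]{GPW}.

The programs are not small. With $m$ unknowns there are $2^{m(w+2)}$ states, and
the negation step turns each state into two new unknowns. Every nested negation
thus costs one exponential. This is where the subset construction of automata
theory has gone: the predicates $\up_q$ that hold at a node form a set of
states. The gain is that it needs neither a definition nor a correctness proof
of its own.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Idle Nodes and Negated Atoms}
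\label{sec:conventions}

The proof is complete. It remains to show that the two conventions from the
introduction are required by the statement itself.

\begin{proposition}
\label{prop:conventions}
Let $\tau=\{e\}$, $w=1$, and $\varphi(x)=\forall y\,(y=x\vee e(x,y))$.
\begin{enumerate}
\item[(1)] No program over $\ttd$, in the sense of Section~\ref{sec:datalog},
defines $\varphi$ on all normalized decompositions if idle nodes are admitted.
\item[(2)] No such program that negates only atoms over $\tau$ defines
$\neg\varphi$ on all normalized decompositions without idle nodes.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a map between two $\ttd$-structures preserves all facts, as well as
all negated facts of those predicates that a program negates. By induction on
derivations, it sends derivable facts to derivable facts. Let $K$ be the
undirected edge $ab$ and let $L$ be the undirected path $abc$. Both have
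treewidth 1, and $\varphi(a)$ holds in $K$ but not in $L$.

(1) Decompose $K$ by a root with a single leaf child, both with bag $(a,b)$.
Extend this to a decomposition of $L$ by giving the root a second child with bag
$(a,b)$, which in turn has a leaf child with bag $(c,b)$. Then $K_{td}$ is an
induced substructure of $L_{td}$. So a program that selects $a$ in $K$ also
selects it in $L$.

(2) Decompose $L$ by a root with bag $(a,b)$ and a single leaf child with bag
$(c,b)$. Decompose $K$ by a root with two leaf children, all with bag $(a,b)$.
Map $a$ and $c$ to $a$, $b$ to $b$, the root to the root, and the leaf to the
first leaf. This map from $L_{td}$ to $K_{td}$ preserves all facts and all
negated $e$-facts. So a program that negates only $e$ and selects $a$ in $L$
also selects it in $K$.
\end{proof}

\noindent
\emph{Discussion.}
Both examples exploit the fact that $\child_1$ does not distinguish an only
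child from a first child. Part (2) applies to the rules as printed in the arXiv
version of \cite{GPW}, where the rules meant for nodes with one child can also
fire at branch nodes. The literal $\neg\bag(v_1,\bar x_0)$ in $\win_1$ prevents
this.

That literal is also the only place where we use the last clause of
admissibility. If one prefers to extend $\ttd$ by a predicate $\mathit{single}$
for the nodes with exactly one child, it can be replaced by
$\mathit{single}(v_0)$. The same proof then covers every decomposition with
$(w+1)$-tuples as bags and at most two children per node, idle nodes included.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We have derived the theorem of Gottlob, Pichler and Wei, under the two
conventions that it requires, from one dynamic program for local conditions.
Read as a program, its rules answer the query. Read as a formula, they form a
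new local condition, which expresses the negation of the old one once the answer
is required to be empty. No composition theorem and no result on tree automata
is used. The simplification concerns the proof only, and the generic programs
remain too large to compete with the hand-written ones of \cite{GPW}.

\end{document}
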